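\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\al}{\alpha}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Computing Equilibria from Best Responses: Convergence Rates for Smooth Games and Search Games with Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider a game whose players have infinitely many pure strategies but can compute best responses.
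The double oracle algorithm solves a finite subgame, adds a best response for each player, and repeats.
It can need a power of $1/\epsilon$ iterations to reach an $\epsilon$-equilibrium.
We prove that, after an arbitrarily small Gaussian perturbation of the payoffs, it solves the perturbed game in $O(\log(1/\epsilon))$ expected iterations.
This holds for any finite number of players, zero-sum or not, whenever the payoffs have a summable expansion in products of one-player functions.
That class contains every smooth game on compact Euclidean strategy sets.
It also contains search games with teams and integer search and travel times, if the searchers commit to routes that revisit each location within a fixed time.
The constant is large, but involves a Gaussian width in place of a dimension.
For the unperturbed search game in discrete locations, we prove that the algorithm of Clarkson and Lin stops after $O(\log^*(1/\epsilon))$ iterations, for all detection probabilities and almost all search times.
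\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the following search game $G$.
A hider selects one of $n\ge2$ boxes, and a searcher then looks in boxes one after another.
Each look in box $i$ lasts $t_i>0$ time units and, if the hider is there, succeeds with probability $\al_i\in(0,1)$, independently of other looks.
The searcher pays the hider the expected time of the first success.

The searcher has uncountably many pure strategies, yet a best response to a known hiding distribution is easy to find.
\cite{CLG} prove that optimal strategies exist.
\cite{CL} compute them by solving the game with a finite list of search sequences, appending a best response to the list, and repeating.
They prove convergence without a rate, and observe that few iterations suffice on randomly generated instances.
They close by noting that the method suits other games, and by asking about travel times and about teams of hiders or searchers.

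With two searchers who randomize separately, we no longer have a two-person zero-sum game, but the method still makes sense if every player keeps a list.
In this form it is the \emph{double oracle algorithm} of \cite{MGB}.
\cite{AHKK} prove that it converges in continuous zero-sum games.
\cite{KV} extend this to continuous general-sum games with any number of players, and again report fast convergence on random instances.
Their proof uses compactness and gives no rate.

This paper determines the order of convergence under random data.
Theorem~\ref{thm:main} treats games whose payoffs have a summable expansion in the sense of Definition~\ref{def:exp}.
Each player receives a small Gaussian bonus that depends only on their own strategy.
The algorithm then solves the resulting game in $O(\log(1/\epsilon))$ expected iterations, however it is started and whichever equilibria and responses it selects.
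The hypothesis holds for all smooth games on compact Euclidean sets, and for the team search games with travel described in Proposition~\ref{prop:examples}.
We assume no convexity, uniqueness, finite support or nondegeneracy of equilibria.
The order $\log(1/\epsilon)$ cannot be improved, and without the bonus a fixed polynomial game can require order $\epsilon^{-1/4}$ iterations.

For $G$ itself no bonus is needed and convergence is far faster.
Theorem~\ref{thm:search} shows that, for all detection probabilities and almost all search times, the algorithm of \cite{CL} stops after $O(\log^*(1/\epsilon))$ iterations.
Here $\log^*x$ is the number of times the logarithm must be applied to bring $x$ to 1 or below.

The closest earlier rates that we know concern convex optimization, where the method corresponds to the cutting plane method of \cite{Kelley} and to fully corrective conditional gradient methods.
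\cite{BCFW} prove asymptotic linear convergence of the latter, assuming a sparse, nondegenerate solution.
For finite zero-sum games, \cite{HLP} give other algorithms based on best responses, \cite{ZS} prove exponential lower bounds for the double oracle algorithm, and \cite{DH} speed it up on some of those examples by randomizing the responses.
We instead perturb the game once, as in the smoothed analysis of \cite{ST}.
For more on box search games, see \cite{BLL} and \cite{Lid}.

Section~\ref{sec:prelim} fixes the setting and collects some tools.
Section~\ref{sec:general} proves the general theorem, Section~\ref{sec:search} treats $G$, and Section~\ref{sec:conclude} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Consider a game with players $\nu=1,\ldots,m$, nonempty pure strategy sets $S_\nu$, and payoffs $u_\nu$ to be maximized.

\begin{definition}\label{def:exp}
A \emph{summable expansion} consists of finitely or countably many \emph{features} $\phi_{\nu,j}:S_\nu\to\R$ for each player, with $\sum_j\sup|\phi_{\nu,j}|<\infty$, such that
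\[
u_\nu(s_1,\ldots,s_m)=\sum_{j_1,\ldots,j_m}c^{\nu}_{j_1\ldots j_m}\,\phi_{1,j_1}(s_1)\cdots\phi_{m,j_m}(s_m),\qquad \nu=1,\ldots,m,
\]
with square-summable coefficients.
For $\sigma>0$, the \emph{perturbed game} adds to $u_\nu$ the bonus $\sigma\sum_j g_{\nu,j}\phi_{\nu,j}(s_\nu)$, where the $g_{\nu,j}$ are independent standard normal variables.
\end{definition}

Almost surely $\sum_j|g_{\nu,j}|\sup|\phi_{\nu,j}|<\infty$, so the bonus converges uniformly.

\begin{proposition}\label{prop:examples}
The following games have summable expansions.
\begin{enumerate}[label=(\roman*)]
\item Each payoff is a finite sum of products of bounded one-player functions.
\item Each $S_\nu$ is a compact subset of $\R^{d_\nu}$, and the payoffs are of class $C^{mr}$ near $\prod_\nu S_\nu$ for some integer $r>\max_\nu d_\nu$.
\item The players are several hiders and several searchers among $n$ boxes, with integer search and travel times.
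Each hider picks a box.
Each searcher commits to a route that completes a look in every box during each period of $T$ time units, where $T$ is fixed.
Detections are independent across looks and hiders.
Every hider receives, and every searcher pays, the expected time at which the last hider is found.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) is immediate.
For (ii), rescale so that $S_\nu\subset(0,1)^{d_\nu}$, and use a cutoff to extend each payoff to a periodic $C^{mr}$ function.
Take the features $(1+\|j\|)^{-r}\cos(2\pi j\cdot s)$ and $(1+\|j\|)^{-r}\sin(2\pi j\cdot s)$, for $j\in\mathbb{Z}^{d_\nu}$.
They are summable since $r>d_\nu$.
By Parseval's identity, the Fourier coefficients of a payoff remain square-summable after multiplication by $\prod_\nu(1+\|j_\nu\|)^r$.

For (iii), let $f_{i,\tau}(\xi)\le(1-\al_i)^{\lfloor\tau/T\rfloor}$ be the probability that route $\xi$ has missed a hider in box $i$ up to time $\tau$.
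With hiders in boxes $i_1,\ldots,i_H$, inclusion--exclusion gives the expected time
\[
\sum_{\tau=0}^\infty\ \sum_{\emptyset\ne I\subseteq\{1,\ldots,H\}}(-1)^{|I|+1}\prod_{\text{searchers }\nu}\ \prod_{l\in I}f_{i_l,\tau}(\xi_\nu).
\]
A hider's features are the indicators of the boxes.
A searcher's features are $1+\tau$ times the products of between 1 and $H$ factors $f_{i,\tau}$ with a common $\tau$; they decay exponentially in $\tau$.
Each $\tau$ contributes a bounded number of coefficients, each of size $O(1/(1+\tau))$.
\end{proof}

In (ii) the law of the bonus depends on $r$ and the strategy sets, but not on the payoffs.
For $C^\infty$ payoffs, a large $r$ gives it as many continuous derivatives as we wish.

We represent a finitely supported mixed strategy of player $\nu$ by its vector $z_\nu\in\ell^2$ of expected features.
Let $Z_\nu$ be the closure of the set of these vectors, and let $Z\equiv\prod_\nu Z_\nu$, a compact convex subset of $\ell^2$.
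Each expected payoff is a bounded multilinear form in $(z_1,\ldots,z_m)$, so it equals $\ip{F_\nu(z)}{z_\nu}$, where $F_\nu(z)$ does not depend on $z_\nu$.
The map $F\equiv(F_1,\ldots,F_m)$ is Lipschitz on $Z$.
Write $L>0$ for a Lipschitz constant and $D$ for the diameter of $Z$.

Write $b\equiv\sigma g$ for the sequence of bonus coefficients; the series $\ip{b}{z}$ converges uniformly on $Z$ almost surely.
For a linear function $\ip{x}{\cdot}$ continuous on $Z$, define the \emph{regret} of $a\in Z$ by
\[
r_x(a)\equiv\max_{a'\in Z}\ip{x}{a'}-\ip{x}{a}\ \ge0.
\]
The \emph{gap} of a profile $z$ in the perturbed game is $r_{F(z)+b}(z)$.
It is the sum over players of the most each can gain by deviating, and $z$ is an \emph{$\epsilon$-equilibrium} if its gap is at most $\epsilon$.
We often use the identity
\begin{equation}\label{eq:mono}
\ip{x-x'}{a-a'}=r_x(a')-r_x(a)+r_{x'}(a)-r_{x'}(a').
\end{equation}

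Throughout, $g$ denotes a standard normal vector or sequence, and $W(A)\equiv\E\sup_{a\in A}\ip{g}{a}$ is the \emph{Gaussian width} of $A$.
Note that $W(Z)\le\sum_{\nu,j}\sup|\phi_{\nu,j}|<\infty$.
We need three standard facts about a bounded set $A\subset\R^d$, none of which depends on $d$; see \cite{Ver} and \cite{BLM}.
\begin{enumerate}[label=(G\arabic*)]
\item (Sudakov--Fernique.) If $F$ is 1-Lipschitz, then $W(F(A))\le W(A)$.
\item (Sudakov.) For $\eta>0$, $A$ can be split into at most $\exp(C_0W(A)^2/\eta^2)$ sets of diameter at most $\eta$, where $C_0$ is an absolute constant.
\item (Concentration.) $\E\exp(\sup_{a\in A}\ip{g}{a})\le\exp\big(W(A)+\frac12\sup_{a\in A}\|a\|^2\big)$.
\end{enumerate}
Let $\gamma_\tau$ be the density of $\tau g$ on $\R^d$.
Translating $A$ so that it contains 0 and applying (G3) gives
\begin{equation}\label{eq:wills}
\int\sup_{a\in A}\gamma_\tau(e-a)\,de\le\exp\left(\frac{W(A)}{\tau}+\frac{(\diam A)^2}{2\tau^2}\right).
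\end{equation}
The integral is the Wills functional, for which see \cite{Vitale}.

Our last tool bounds a smoothed divergence of the projection onto a convex set.
For a polytope, this divergence is the dimension of the face on which the projection lands.

\begin{lemma}\label{lem:dim}
Let $Z\subset\R^d$ be compact and convex, with $0\in Z$ and diameter at most $D$. For $\rho>0$ put
\[
\Theta(\zeta)\equiv\max_{a\in Z}\Big(\ip{\zeta}{a}-\tfrac12\|a\|^2\Big),\qquad
J_\rho(\zeta)\equiv\frac{2}{\rho^2}\big(\E\,\Theta(\zeta+\rho g)-\Theta(\zeta)\big).
\]
If $\zeta$ is normal with any mean $\bar b$ and covariance $v^2I$, where $v\ge1$, then for $\beta>0$ and $\kappa\equiv e^{2\beta}-1$,
\[
\E\exp(\beta J_\rho(\zeta))\le\exp\big(\tfrac12\kappa W(Z)+\tfrac12\kappa^2D^2\big).
\]
\end{lemma}
\begin{proof}
The gradient of $\Theta$ is the nearest-point projection $\pr$ onto $Z$.
Its derivative $\pr'$ exists almost everywhere and is symmetric with eigenvalues in $[0,1]$.
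Gaussian integration by parts gives
\[
J_\rho(\zeta)=\int_0^1\E\tr\pr'(\zeta+\rho\sqrt{s}\,g)\,ds.
\]
By Jensen's inequality, it suffices to prove the stated bound for $\E\exp(\beta\tr\pr'(\bar b+vg))$, for every $v\ge1$.

The map $e\mapsto e+\kappa\pr(\bar b+e)$ is Lipschitz and injective.
Write $X\equiv\det(I+\kappa\pr'(\bar b+vg))$ for its Jacobian at $vg$, and put $Y\equiv\kappa\max_{a\in Z}\ip{g}{a}+\kappa^2D^2/2$.
Since $\gamma_v(vg+\kappa a)\ge\gamma_v(vg)e^{-Y}$ for $a\in Z$, a change of variables gives $\E[Xe^{-Y}]\le1$.
Hence, by the Cauchy--Schwarz inequality and (G3),
\[
\E\sqrt X\le(\E e^Y)^{1/2}\le\exp\big(\tfrac12\kappa W(Z)+\tfrac12\kappa^2D^2\big).
\]
Finally, $1+\kappa\lambda\ge(1+\kappa)^\lambda$ for $\lambda\in[0,1]$, so $\sqrt X\ge\exp(\beta\tr\pr'(\bar b+vg))$.
\end{proof}

\section{Computing Equilibria of Perturbed Games}\label{sec:general}
We study the following algorithm, in which both computations may be inexact.

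\begin{algorithm}\label{al:do}
Choose $\epsilon>0$ and a nonempty finite list of pure strategies for each player. In iteration $k=1,2,\ldots$, proceed as follows.
\begin{enumerate}
\item Find an $(\epsilon/10)$-equilibrium $z_k$ of the perturbed game restricted to the lists. Put $x_k\equiv F(z_k)+b$.
\item Find one pure strategy for each player, whose joint feature vector $w_k$ satisfies $r_{x_k}(w_k)\le\epsilon/10$.
\item If $\ip{x_k}{w_k-z_k}\le\epsilon$, stop and output $z_k$. Otherwise add the new strategies to the lists.
\end{enumerate}
\end{algorithm}

The output is a $1.1\epsilon$-equilibrium of the perturbed game, and an $\epsilon$-equilibrium if Step 2 is exact.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Consider a game with a summable expansion, let $\sigma>0$, and put
\[
K\equiv\exp\left(C\left(1+\frac{L\,W(Z)}{\sigma}+\frac{L^2D^2}{\sigma^2}\right)\right).
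\]
For $0<\epsilon<LD^2$, every run of Algorithm~\ref{al:do} on the perturbed game stops within $N(\epsilon)$ iterations, where the random variable $N(\epsilon)$ is a function of the bonuses alone and
\[
\E N(\epsilon)\le2+K\left\lceil\log_2\frac{2LD^2}{\epsilon}\right\rceil.
\]
Almost surely, $N(\epsilon)=O\big(\log(1/\epsilon)\,(\log\log(1/\epsilon))^2\big)$ as $\epsilon\to0$.
\end{theorem}

Section~\ref{sec:rationale} reduces the theorem to a single scale, Section~\ref{sec:proof} proves the bound at one scale, and Section~\ref{sec:discuss} discusses sharpness.

\subsection{Rationale of Theorem~\ref{thm:main}}\label{sec:rationale}
We show that the expected number of iterations with a gap between $h$ and $2h$ is bounded independently of $h$.

\begin{definition}
For $h>0$, an \emph{$h$-chain} is a finite sequence of pairs $(z_k,w_k)\in Z\times Z$ such that, with $x_k\equiv F(z_k)+b$,
\[
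r_{x_k}(z_k)<3h,\qquad r_{x_k}(w_k)<h/4,\qquad r_{x_k}(w_j)>3h/4\quad\text{for }j<k.
\]
Write $Q_h$ for the greatest length of an $h$-chain.
\end{definition}

By \eqref{eq:mono}, $LD\|w_k-w_j\|>h/4$ in a chain, so $Q_h$ is finite.
It is measurable, because the inequalities are strict and the points may be taken from a countable dense subset of $Z$.

\begin{proposition}\label{prop:chain}
For every $h>0$, we have $\E Q_h\le K$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h_k\equiv r_{x_k}(z_k)$, and consider only iterations at which the algorithm does not stop, so that $h_k>\epsilon$.
Steps 1 and 2 give $r_{x_k}(w_j)\ge h_k-\epsilon/10$ for $j<k$, and $r_{x_k}(w_k)\le\epsilon/10$.
Thus the iterations with $h<h_k\le2h$ form an $h$-chain.
For $k\ge2$, \eqref{eq:mono} also gives
\[
0.7h_k\le\ip{x_k-x_1}{w_k-w_1}\le LD^2,
\]
so $h_k\le2LD^2$.
Writing $Q^{(i)}$ for $Q_h$ with $h=2^{-i}LD^2$, we may therefore take
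\[
N(\epsilon)\equiv2+\sum_{0\le i<\log_2(2LD^2/\epsilon)}Q^{(i)}.
\]
Proposition~\ref{prop:chain} bounds its mean.
It also shows that $\sum_iQ^{(i)}/((i+2)\log^2(i+2))$ has finite mean, and hence is finite almost surely, which gives the last claim.
\end{proof}

The idea behind Proposition~\ref{prop:chain} is as follows.
The nearly best responses to $x_k$ form a cap of $Z$.
If the cap holds $P$ well-separated points, we divide one unit of weight among $P$ markers $y$ in it, and record each marker as a noisy copy $\zeta$ of $x_k+y$.
The point $\zeta$ nearly determines $y$.
It leaves about $P$ possibilities for $z_k$, and therefore for $b=x_k-F(z_k)$, and this factor cancels the weight $1/P$.
The remaining loss is exponential in a local dimension, which Lemma~\ref{lem:dim} controls.
The coordinate $x+y$ comes from \cite{Minty}, and the comparison of caps is inspired by \cite{Macbeath} and \cite{BL}.
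Localized Gaussian suprema like those below are used by \cite{Chat}.

\subsection{The Expected Length of a Chain Is Bounded}\label{sec:proof}
\begin{proof}[Proof of Proposition~\ref{prop:chain}]
By Appendix~\ref{app:limit}, it suffices to treat an arbitrary compact convex $Z\subset\R^d$ and an arbitrary $L$-Lipschitz $F:Z\to\R^d$.
Multiplying the points of $Z$ by $L/\sigma$, and the vectors $x$ by $1/\sigma$, rescales all regrets equally, so we may assume $L=\sigma=1$.
Translate $Z$ so that $0\in Z$, and move $F(0)$ into $b$.
Now $F(0)=0$, and $b$ is normal with some mean $\bar b$ and covariance $I$.

\medskip\noindent\emph{Step 1: markers.}
For $x\in\R^d$, let $P(x)$ be the largest number of points of the cap $\{a\in Z:r_x(a)<3h\}$ whose pairwise distances exceed $\sqrt h$.
The cap is covered by $P(x)$ closed balls of radius $\sqrt h$.

For each $b$, choose a longest $h$-chain.
For each of its indices $k$, choose such separated points $c_{k,l}$, $l=1,\ldots,P(x_k)$, in the cap of $x_k$.
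These choices are measurable if we always take the first admissible tuple from a countable dense subset of $Z$.
Define the markers
\[
y_{k,l}\equiv0.98\,w_k+0.01\,z_k+0.01\,c_{k,l}\in Z.
\]
Then $r_{x_k}(y_{k,l})<0.305h$, whereas $r_{x_k}(y_{j,l'})>0.735h$ for $j<k$.
Using \eqref{eq:mono} and $\|x_k-x_j\|\le\|z_k-z_j\|$, we obtain
\begin{equation}\label{eq:sep}
\|z_k-z_j\|\,\|y_{k,l}-y_{j,l'}\|>\frac h8\quad(j\ne k),\qquad
\|y_{k,l}-y_{k,l'}\|>\frac{\sqrt h}{100}\quad(l\ne l').
\end{equation}

\medskip\noindent\emph{Step 2: adding noise.}
Consider any pair $(x,y)\in\R^d\times Z$ with $r_x(y)\le h$, and define
\[
\ell(a)\equiv r_x(a)+\tfrac12\|a-y\|^2,\qquad
V(e)\equiv\max_{a\in Z}\big(\ip{e}{a-y}-\ell(a)+\ell(y)\big).
\]
The function $V$ is convex and nonnegative, and $V(0)\le h$.
Write $f_\zeta(a)\equiv\ip{\zeta}{a}-\frac12\|a\|^2$.
For $\zeta=x+y+e$, expanding the squares gives
\begin{equation}\label{eq:V}
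f_\zeta(a)-f_\zeta(y)=\ip{e}{a-y}-\ell(a)+\ell(y),\qquad V(e)=\Theta(\zeta)-f_\zeta(y).
\end{equation}

Put $\Lambda(\tau)\equiv\E V(\tau g)$, a continuous convex function with $\Lambda(0)\le h$, and put $\tau_i\equiv2^{-i}\sqrt h$.
The \emph{level} of $(x,y)$ is the least $i\ge0$ with $\Lambda(2\tau_i)\le2h$.
At this level, the definition of $V$ implies, for $t\ge h$,
\begin{equation}\label{eq:localwidth}
W(\{a\in Z:\ell(a)\le t\})\le\frac{2h+t}{2\tau_i}.
\end{equation}
Say that $(x,y)$ is \emph{attached} to $(i,\zeta)$ if its level is $i$ and $V(2e)\le8h$, where $e=\zeta-x-y$.
By convexity, $V(e)\le4.5h$ in that case.

Let $B_0\equiv\R^d$ and, for $i\ge1$, let $B_i\equiv\{\zeta:J_{20\tau_i}(\zeta)\ge4^i/200\}$.
We claim that every pair of level $i$ satisfies
\begin{equation}\label{eq:mass}
\int_{B_i}\mathbf 1\{(x,y)\text{ is attached to }(i,\zeta)\}\,\gamma_{\tau_i}(\zeta-x-y)\,d\zeta\ge\frac14.
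\end{equation}
Let $e$ have density $\gamma_{\tau_i}$, independently of $g$.
By Markov's inequality, $V(2e)\le8h$ with probability at least $3/4$, which settles $i=0$.
If $i\ge1$, then $\Lambda(4\tau_i)>2h$, so $\Lambda(20\tau_i)\ge5\Lambda(4\tau_i)-4\Lambda(0)>6h$.
The function $e\mapsto\E_gV(e+20\tau_ig)$ is convex and the law of $e$ is symmetric, so this function exceeds $6h$ with probability at least $1/2$.
Both events occur with probability at least $1/4$, and then \eqref{eq:V} gives
\[
\E_g\Theta(\zeta+20\tau_ig)-\Theta(\zeta)=\E_gV(e+20\tau_ig)-V(e)\ge h.
\]
Since $2h/(20\tau_i)^2=4^i/200$, we have $\zeta\in B_i$, proving \eqref{eq:mass}.

Apply \eqref{eq:mass} to each pair $(x_k,y_{k,l})$ with weight $1/P(x_k)$, and average over $b$. This yields
\begin{equation}\label{eq:transport}
\E Q_h\le4\sum_{i\ge0}\int_{B_i}M_i(\zeta)\,d\zeta,
\end{equation}
where
\begin{equation}\label{eq:M}
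M_i(\zeta)\equiv\int\gamma_1(b-\bar b)\sum_{k,l}\frac{\gamma_{\tau_i}(\zeta-b-F(z_k)-y_{k,l})}{P(x_k)}\,db,
\end{equation}
and the sum is over the $(k,l)$ for which $(x_k,y_{k,l})$ is attached to $(i,\zeta)$.

\medskip\noindent\emph{Step 3: the pairs attached to one point.}
Fix $(i,\zeta)$ and write $\tau=\tau_i$.
If no pair is attached to $(i,\zeta)$, then $M_i(\zeta)=0$.
Otherwise, among all attached pairs choose $(x,y)$ with $P(x)$ smallest, and let $\ell$, $V$ and $e$ refer to this pair.
The sets constructed in this step do not depend on $b$.

For any attached pair $(x',y')$, \eqref{eq:V} gives $f_\zeta(y')\ge\Theta(\zeta)-4.5h\ge f_\zeta(y)-4.5h$.
Equivalently, $\ip{e}{y'-y}\ge\ell(y')-\ell(y)-4.5h$. Therefore
\[
8h\ge V(2e)\ge2\ip{e}{y'-y}-\ell(y')+\ell(y)\ge\ell(y')-\ell(y)-9h.
\]
So $y'$ lies in $O\equiv\{a\in Z:\ell(a)\le18h\}$.
By \eqref{eq:localwidth}, $W(O)\le10h/\tau=10\cdot2^i\sqrt h$.
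By (G2), we can split $O$ into at most $\exp(C_14^i)$ pieces of diameter at most $\sqrt h/16000$, where $C_1$ is absolute.

Let $R$ be the set of $z\in Z$ such that some attached pair $(x',y')$ has $y'=0.01z+0.99a'$ with $a'\in Z$.
Since $r_x$ is affine and nonnegative, $r_x\le1800h$ on $R$.
The map $a\mapsto y+(a-y)/1000$ therefore sends $R$ into the cap of $x$.
Hence we can split $R$ into at most $P(x)$ nonempty pieces of diameter at most $2000\sqrt h$.

Each such piece $A$ has small width.
Take $z\in A$, with $y'$ and $a'$ as above.
For $a\in A$, the point $y'+0.01(a-z)=0.01a+0.99a'$ belongs to $Z$.
Its regret $r_x$ is at most $36h$, and its distance from $y$ is at most $6\sqrt h+20\sqrt h$.
Thus $\ell\le374h$ on a translate of $0.01A$, and \eqref{eq:localwidth} gives $W(A)\le18800h/\tau$.

Call the product $A\times O'$ of a piece of $R$ and a piece of $O$ a \emph{cell}.
For each $b$, every term of the sum in \eqref{eq:M} has $(z_k,y_{k,l})$ in some cell.
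By \eqref{eq:sep}, no two terms share a cell.
Each term also has $P(x_k)\ge P(x)$.
There are at most $P(x)\exp(C_14^i)$ cells, so
\begin{equation}\label{eq:cells}
M_i(\zeta)\le\exp(C_14^i)\max_{A\times O'}\int\sup_{s\in F(A)+O'}\gamma_1(b-\bar b)\,\gamma_\tau(\zeta-b-s)\,db.
\end{equation}

\medskip\noindent\emph{Step 4: integration.}
With $v_i\equiv\sqrt{1+\tau^2}$, the formula for a normal posterior reads
\[
\gamma_1(b-\bar b)\,\gamma_\tau(\zeta-b-s)=\gamma_{v_i}(\zeta-\bar b-s)\ \gamma_{\tau/v_i}\!\left(b-\bar b-\frac{\zeta-\bar b-s}{v_i^2}\right).
\]
By (G1), the set $F(A)+O'$ has width at most $18810h/\tau$ and diameter at most $2001\sqrt h$.
Bound the first factor by its supremum over $\Sigma\equiv F(Z)+Z$, and apply \eqref{eq:wills} to the second.
As $h/\tau^2=4^i$, \eqref{eq:cells} becomes
\[
M_i(\zeta)\le\exp(C_24^i)\sup_{s\in\Sigma}\gamma_{v_i}(\zeta-\bar b-s),
\]
where $C_2$ is absolute.
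The set $\Sigma$ contains 0, has width at most $2W(Z)$, and lies in the ball of radius $2D$ about 0.
Substituting $\zeta=\bar b+v_ig$ and using the Cauchy--Schwarz inequality and (G3),
\begin{align*}
\int_{B_i}M_i(\zeta)\,d\zeta&\le\exp(C_24^i)\,\E\Big[\mathbf 1\{\bar b+v_ig\in B_i\}\exp\Big(\sup_{s\in\Sigma}\ip{g}{s}\Big)\Big]\\
&\le\exp\big(C_24^i+2W(Z)+4D^2\big)\,\Pr(\bar b+v_ig\in B_i)^{1/2}.
\end{align*}
Now use Lemma~\ref{lem:dim} with the absolute constant $\beta\equiv400(C_2+1)$.
For $i\ge1$, Markov's inequality gives
\[
\Pr(\bar b+v_ig\in B_i)^{1/2}\le\exp\big(-(C_2+1)4^i+\tfrac14\kappa W(Z)+\tfrac14\kappa^2D^2\big).
\]
The series in \eqref{eq:transport} therefore converges, and $\E Q_h\le\exp(C(1+W(Z)+D^2))$ with $C$ absolute.
Undoing the scaling completes the proof.
\end{proof}

\subsection{Further Discussion on Theorem~\ref{thm:main}}\label{sec:discuss}
In the next two examples, both steps of Algorithm~\ref{al:do} are exact.

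\emph{The perturbation is needed, even when there are no ties.}
Let two players choose $s_1,s_2\in[0,1]$, with payoffs $-(s_1-f(s_2))^2$ and $-(s_2-f(s_1))^2$, where $f(s)\equiv s-s^2/2$.
Put $a_1\equiv1$ and $a_{k+1}\equiv f(a_k)$, and start both lists at $\{a_1\}$.
Suppose both lists are $\{a_1,\ldots,a_k\}$, and let $a_j$ be the largest action used in an equilibrium of the restricted game.
The mean of $f$ under either strategy is at most $a_{j+1}$, so if $j<k$ the player using $a_j$ would prefer $a_{j+1}$.
Hence the only equilibrium is $(a_k,a_k)$, the unique best response is $a_{k+1}$, and the gap is $a_k^4/2$.
Since $1/a_{k+1}\le1/a_k+1$, the gap is at least $1/(2k^4)$.
The algorithm thus needs at least $(2\epsilon)^{-1/4}$ iterations.

\emph{The logarithm is needed.}
Let player 1 choose $s\in[-1,1]$ and pay $(s-y)^2$ to player 2, who chooses $y\in\{-1,1\}$.
Use the features $(1,s,s^2)$ and $(1,y)$, and start both lists at $\{-1,1\}$.
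Up to constants, the bonuses are $b_1s+b_2s^2$ and $b_3y$.
With positive probability, all $|b_j|\le1/4$ and $b_3$ is irrational.
Write $\bar s$ and $\bar y$ for the means in a restricted equilibrium.
Player 1 uses only the listed points nearest to $\hat s\equiv(2\bar y+b_1)/(2-2b_2)$.
If $\bar s>b_3/2$, then $\bar y=-1$, so $\hat s\le-0.7$ and $\bar s\le-0.4$, a contradiction.
The case $\bar s<b_3/2$ is symmetric, so $\bar s=b_3/2$.
By induction the listed points are rational, player 1 mixes the two neighbours of $b_3/2$, and the best response $\hat s$ is their midpoint.
The gap in iteration $k$ is $(1-b_2)4^{1-k}$, so the expected number of iterations has order at least $\log(1/\epsilon)$.

Two remarks concern the scope of the theorem.
A two-person zero-sum game stays zero-sum if each player also pays the other's bonus, and this changes no regret.
Also, Proposition~\ref{prop:chain} uses only that $F$ is Lipschitz.
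The theorem therefore applies to the same algorithm for the variational inequality $\ip{F(z)+b}{a-z}\le0$ for all $a\in Z$, with no monotonicity assumption.

The theorem has limits as well.
It counts iterations, and says nothing about the cost of solving the finite games.
An equilibrium of the perturbed game is only an approximate equilibrium of the original one, with an error of the size of the bonuses.
Our constant $C$ is enormous, so the bound identifies the dependence on $\epsilon$ but does not predict iteration counts in practice.

\section{The Search Game in Discrete Locations}\label{sec:search}
We return to the unperturbed game $G$, with value $v^*$.
Write $u(i,\xi)$ for the expected time to find a hider in box $i$ with the search sequence $\xi$.
Extend $u$ linearly to mixed strategies $\p$ and $\theta$, and put $u(\p)\equiv\min_\xi u(\p,\xi)$.
Let $q_i\equiv1-\al_i$ and $y_i\equiv p_i\al_i/t_i$.
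For $a\ge0$, the $(a+1)$th look in box $i$ is denoted by $(i,a)$, and its \emph{index} is $y_iq_i^a$.
We use the following results, which are recalled or proved in \cite{CL}.
\begin{enumerate}[label=(S\arabic*)]
\item If all $p_i>0$, the best responses to $\p$ are its \emph{Gittins sequences}, which list all looks in nonincreasing order of index.
\item There are optimal strategies $\p^*$ and $\theta^*$, where $\theta^*$ is a finite mixture of Gittins sequences against $\p^*$ and $u(i,\theta^*)=v^*$ for all $i$.
\item There are explicit $\delta_i>0$ such that every optimal hiding strategy has $p_i^*>\delta_i$ for all $i$.
Let $\Delta^n_+$ be the set of hiding strategies with $p_i\ge\delta_i$ for all $i$.
The payoffs $u(i,\xi)$ are uniformly bounded over Gittins sequences against members of $\Delta^n_+$.
\end{enumerate}

In iteration $k$, the algorithm of \cite{CL} finds $\p_k\in\Delta^n_+$ maximizing the least value of $u(\p,\xi)$ over its listed sequences $\xi$.
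Call the maximum $U_k$, which is at least $v^*$, and put $h_k\equiv U_k-u(\p_k)$.
The algorithm stops if $h_k<\epsilon\,u(\p_k)$ and no constraint $p_i\ge\delta_i$ is binding.
Otherwise it adds a Gittins sequence $\xi_k$ against $\p_k$ to the list.
We assume exact arithmetic.

\begin{theorem}\label{thm:search}
Fix $\al_1,\ldots,\al_n\in(0,1)$.
For almost every $(t_1,\ldots,t_n)\in(0,\infty)^n$, there is a constant $C'$, depending on the $\al_i$, $t_i$ and $\delta_i$, such that this algorithm stops within
\[
C'+2n^{n+2}\log^*(1/\epsilon)
\]
iterations, for every $\epsilon\in(0,1)$ and however ties are broken.
\end{theorem}

The proof rests on a pairwise formula for the payoff.
Suppose $\xi$ contains every look.
Let $A_{ij}$ be the expected number of looks in box $j$ when the hider is in box $i$, so that $u(i,\xi)=\sum_jA_{ij}t_j$.
Then $A_{ii}=1/\al_i$ and, for $i\ne j$,
\begin{equation}\label{eq:A}
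A_{ij}=\sum_{a,a'\ge0}\al_iq_i^a\,\mathbf 1\{(j,a')\text{ precedes }(i,a)\}.
\end{equation}
Each pair of looks in different boxes $i$ and $j$ thus contributes to $u(\p,\xi)$ the index of the later look times $t_it_j$.
By (S1),
\begin{equation}\label{eq:pair}
u(\p,\xi)-u(\p)=\sum t_it_j\,\big|y_iq_i^a-y_jq_j^{a'}\big|,
\end{equation}
where the sum is over the pairs that $\xi$ \emph{misorders}, meaning that the look with strictly smaller index comes first.

\subsection{The Hider's Maximum Is Sharp}
Define $\Delta_{ij}(\p)\equiv\log(p_i/p_i^*)-\log(p_j/p_j^*)$ and $\dist(\p)\equiv\max_{i,j}|\Delta_{ij}(\p)|$.

\begin{lemma}\label{lem:sharp}
For almost every $(t_1,\ldots,t_n)$, there is $\mu>0$ such that $v^*-u(\p)\ge\mu\dist(\p)$ on $\Delta^n_+$.
\end{lemma}
\begin{proof}
A \emph{tie} between two boxes is a pair of looks, one in each, with equal indices under $\p^*$.
Join $i$ and $j$ by an edge if, with positive probability, $\theta^*$ breaks some tie between them in favour of $i$, and likewise in favour of $j$.
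By (S2), $v^*-u(\p)=u(\p,\theta^*)-u(\p)$.
If $ij$ is an edge and $\Delta_{ij}(\p)\ne0$, one of these two ties is misordered for $\p$ with positive probability.
By \eqref{eq:pair}, it contributes at least a constant times $|\Delta_{ij}(\p)|$.
This proves the inequality when the graph is connected.

Suppose instead that $S$ and $S'$ are different components.
We show that $t=(t_1,\ldots,t_n)$ lies in a null set.
Now let $A_{ij}$ refer to $\theta^*$.
Let $\hat y_i$ be $y_i^*$ divided by the value of $y^*$ at the first box in the component of $i$.
Because edges come from ties, each $\hat y_i$ is a product of integer powers of $q_1,\ldots,q_n$.
Define
\begin{align*}
\Gamma_S(t)&\equiv\sum_{i\in S}\frac{\hat y_it_i^2}{\al_i^2}
+\sum_{\substack{i,j\in S\\ i<j}}t_it_j\sum_{a,a'}\min\big(\hat y_iq_i^a,\hat y_jq_j^{a'}\big)
+\sum_{\substack{i\in S\\ j\notin S}}\frac{\hat y_iA_{ij}}{\al_i}t_it_j,\\
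\Omega_S(t)&\equiv\sum_{i\in S}\frac{\hat y_it_i}{\al_i}.
\end{align*}
Summing $p_i^*u(i,\theta^*)=p_i^*v^*$ over $i\in S$ gives $\Gamma_S(t)=v^*\Omega_S(t)$, and similarly for $S'$.
So $t$ is a zero of the cubic polynomial $\Pi\equiv\Gamma_S\Omega_{S'}-\Gamma_{S'}\Omega_S$.

We first bound a coefficient of $\Pi$ away from zero.
Let $i$ and $j$ be the first boxes of $S$ and $S'$.
The coefficients of $t_i^2t_j$ and $t_it_j^2$ are
\[
\frac{1-\al_iA_{ji}}{\al_i^2\al_j}\qquad\text{and}\qquad-\frac{1-\al_jA_{ij}}{\al_i\al_j^2}.
\]
Let $n_i(s)$ count the looks in box $i$ with index above $s$ under $\p^*$.
Then $\int_0^\infty n_i^2\,ds=y_i^*\sum_a(2a+1)q_i^a=y_i^*(2-\al_i)/\al_i^2$.
By \eqref{eq:A} and the inequality of arithmetic and geometric means,
\[
y_i^*\al_jA_{ij}+y_j^*\al_iA_{ji}=\al_i\al_j\int_0^\infty n_in_j\,ds\le y_i^*\Big(1-\frac{\al_i}2\Big)+y_j^*\Big(1-\frac{\al_j}2\Big).
\]
Hence one of the two coefficients has absolute value at least $\min_l\al_l/2$.

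Next we show that there are few possibilities for $\Pi$.
Fix $S$, $S'$, the numbers $\hat y_i$, and an integer $R$ bounding all $t_i$ and all ratios $y_j^*/y_i^*$; there are countably many such choices.
If $i$ and $j$ lie in different components, every tie between them is broken the same way.
The indicator in \eqref{eq:A} is then that of $q_i^a/q_j^{a'}<y_j^*/y_i^*$ for all $a,a'$, or that of the weak inequality for all $a,a'$.
For an integer $H$, the sum of the terms with $a,a'<H$ therefore takes one of at most $H^2+1$ values.
Every term is at most $(Rq_i^aq_j^{a'})^{1/2}$, so the remaining terms total $O(e^{-cH})$ for some $c>0$.

It follows that $\Pi$ is within $O(e^{-cH})$ of one of at most $(H^2+1)^{n^2}$ fixed cubics.
For large $H$, that cubic has a coefficient bounded away from zero, and its value at $t$ is $O(e^{-cH})$.
By \cite{CW}, a polynomial of degree at most 3 with a coefficient bounded away from zero has absolute value at most $\eta$ on a subset of $[0,R]^n$ of measure $O(\eta^{1/3})$.
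The vectors $t$ under consideration thus have outer measure $O((H^2+1)^{n^2}e^{-cH/3})$, which tends to 0 as $H\to\infty$.
\end{proof}

\subsection{Near Ties Occur Late in the Search}
Fix search times as in Lemma~\ref{lem:sharp}.
Put $\lambda_i\equiv-\log q_i$ and $c\equiv\min_i\lambda_i/4$.
A pair $\chi$ of looks $(i,a)$ and $(j,a')$, with $i<j$, has \emph{depth} $|\chi|\equiv a+a'$ and \emph{offset}
\[
d_\chi\equiv\log(y_i^*/y_j^*)-a\lambda_i+a'\lambda_j.
\]
Under $\p$, the logarithm of the ratio of its two indices is $d_\chi+\Delta_{ij}(\p)$.
Define the nondecreasing function
\[
\psi(s)\equiv\max\{e^{-c|\chi|}|d_\chi|:0<|d_\chi|\le s\},
\]
with $\psi(s)\equiv0$ if the set is empty.

\begin{lemma}\label{lem:tower}
Let $M\equiv3\binom n2+1$. For all small $s>0$, the $M$th iterate of $\psi$ satisfies $\psi^M(s)\le s\,e^{-c^2/s}$.
\end{lemma}
\begin{proof}
We may assume $\psi^M(s)>0$, so each of the $M$ applications of $\psi$ has a maximizing pair of looks.
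Four of these pairs involve the same boxes $i$ and $j$.
In order of occurrence, let them have offsets $d_1,\ldots,d_4$, depths $H_1,\ldots,H_4$, and coordinates $(a,a')$ equal to $X_1,\ldots,X_4\in\mathbb{Z}^2$.
With $H\equiv\max_lH_l$,
\[
|d_1|\le s,\qquad|d_{l+1}|\le e^{-cH_l}|d_l|,\qquad\psi^M(s)\le s\,e^{-cH}.
\]
Only finitely many pairs have any given depth, so all $H_l$ are large when $s$ is small.
In particular $|d_{l+1}|\le|d_l|/2$, and the $X_l$ are distinct.

The offset is an affine function of $(a,a')$. If the four points were collinear, we would have
\[
\frac1{H_1+H_2}\le\frac{\|X_3-X_4\|_1}{\|X_1-X_2\|_1}=\frac{|d_3-d_4|}{|d_1-d_2|}\le4e^{-c(H_1+H_2)},
\]
which fails for large depths.
So two of their differences, say $(m_1,m_2)$ and $(m_1',m_2')$, are linearly independent.
Their entries are at most $H$ in absolute value, and the corresponding differences of offsets are at most $2s$.
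Their determinant is a nonzero integer, whence
\[
\lambda_j\le\big|m_1(m_2'\lambda_j-m_1'\lambda_i)-m_1'(m_2\lambda_j-m_1\lambda_i)\big|\le4Hs.
\]
Thus $H\ge c/s$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Put $s_k\equiv h_k/\mu$.
Since $U_k\ge v^*$, Lemma~\ref{lem:sharp} gives $\dist(\p_k)\le s_k$.
For $k<l$, the sequence $\xi_k$ is listed in iteration $l$, so
\begin{equation}\label{eq:gap}
h_l\le u(\p_l,\xi_k)-u(\p_l).
\end{equation}
By (S3), the right side is at most a constant times $\|\p_l-\p_k\|$.
By compactness, for any $s_0>0$ the number of iterations with $s_k>s_0$ is bounded independently of the run.

Divide the other iterations into at most $n^n$ classes according to the signs (positive, negative or zero) of all the $\Delta_{ij}(\p_k)$.
Let $k<l$ be in one class, and let $\chi$ be a pair that $\xi_k$ misorders for $\p_l$.
Then $-d_\chi$ lies between $\Delta_{ij}(\p_k)$ and $\Delta_{ij}(\p_l)$, and differs from the latter.
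These two numbers have the same sign, so $d_\chi\ne0$, and one of the following holds:
\begin{itemize}
\item $|d_\chi|\le s_k$ and $|d_\chi+\Delta_{ij}(\p_l)|\le|d_\chi|$;
\item $|d_\chi|\le s_l$ and $|d_\chi+\Delta_{ij}(\p_l)|\le s_l$.
\end{itemize}
Take $s_0\le1$.
The two indices of $\chi$ under $\p_l$ then have bounded ratio, and their geometric mean is $O(e^{-2c|\chi|})$.
Their difference is therefore $O(e^{-2c|\chi|}|d_\chi+\Delta_{ij}(\p_l)|)$.
By \eqref{eq:pair} and \eqref{eq:gap}, there is $C_3$, independent of $s_0$, such that
\[
\mu s_l\le C_3\big(\psi(s_k)+s_l\big)\sum_{\chi:\,0<|d_\chi|\le s_0}e^{-c|\chi|}.
\]
The sum tends to 0 with $s_0$ by dominated convergence.
Fix $s_0\le\min(1,c^2)$ so small that the sum is at most $\mu/(2C_3)$ and Lemma~\ref{lem:tower} applies.
Then $s_l\le\psi(s_k)$.

Within a class, the quantity $c^2/s_k$ starts at 1 or more, and by Lemma~\ref{lem:tower} it is at least exponentiated every $M$ members.
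For $\eta>0$, each class thus has at most $M\log^*(\mu c^2/\eta)$ members with $h_k>\eta$.
Finally, $p_i^*>\delta_i$ and $\dist(\p_k)\le h_k/\mu$, while $u(\p_k)\ge v^*-h_k$.
So there is $\eta_0>0$ such that both stopping conditions hold once $h_k\le\eta_0\epsilon$.
Since $M\le2n^2$, and a constant factor changes $\log^*$ by a bounded amount, the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:conclude}
Algorithms that build finite games from best responses can be slow in the worst case, yet are fast in experiments with random data.
We have shown that, for games with a summable expansion, a Gaussian bonus of any positive size brings the expected number of iterations down to $O(\log(1/\epsilon))$.
Because the bound involves no dimension, it reaches smooth games and team search games whose expansions are infinite.
For the original search game, the bound $O(\log^*(1/\epsilon))$ holds with probability one under each sampling scheme used by \cite{CL}.

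We have not determined the best dependence on $\sigma$ in Theorem~\ref{thm:main}, or on $n$ in Theorem~\ref{thm:search}.
Also, the equilibria found in a team game are stable against a deviation by any one member, but need not be best for the team.
Finding the best equilibrium for a team whose members cannot share random choices remains a separate problem.

\appendix
\section{Reduction to Finite Dimension}\label{app:limit}
Let $T_d$ be the projection of $\ell^2$ onto its first $d$ coordinates, and let $\pr$ be the nearest-point projection onto $Z$.
Put $Z^{(d)}\equiv T_dZ$ and $F^{(d)}\equiv T_d\circ F\circ\pr$.
The set $Z^{(d)}$ is compact and convex, with diameter at most $D$ and, by Jensen's inequality, width at most $W(Z)$.
The map $F^{(d)}$ is $L$-Lipschitz.
Let $Q_h^{(d)}$ be the greatest length of an $h$-chain for $Z^{(d)}$, $F^{(d)}$ and $T_db$.

For each $z\in Z$, we have $F^{(d)}(T_dz)\to F(z)$ in norm.
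Almost surely, $\ip{T_db}{T_da}\to\ip{b}{a}$ uniformly in $a\in Z$.
Hence
\[
\ip{F^{(d)}(T_dz)+T_db}{T_da}\to\ip{F(z)+b}{a}
\]
uniformly in $a\in Z$, and the corresponding regrets converge.
An $h$-chain is defined by finitely many strict inequalities, so its projection is an $h$-chain for all large $d$.
Thus $Q_h\le\liminf_dQ_h^{(d)}$ almost surely.
By Fatou's lemma, the finite-dimensional bound $\E Q_h^{(d)}\le K$ implies $\E Q_h\le K$.

\end{document}
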